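\documentclass[12pt]{article}
\usepackage[comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\nHD{\mathop{\mathrm{nHD}}}
\def\nSD{\mathop{\mathrm{nSD}}}
\def\Oja{\mathop{\mathrm{Oja}}}
\def\vol{\mathop{\mathrm{vol}}}
\def\conv{\mathop{\mathrm{conv}}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\bt{\mathbf{t}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact computation of the Tukey median:\\
the exponent is $(1/2+o(1))\,d^2$ under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tukey median of $n$ points in $\R^d$ is the barycenter of the set of points
of maximal halfspace depth. Constructing this set takes time $n^{d^2/2+O(d)}$,
whereas a single depth value takes only about $n^{d-1}$. It is shown that the
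larger exponent is asymptotically optimal if the strong exponential time
hypothesis (SETH) holds: for every $\epsilon>0$ and every sufficiently large
fixed $d$, the median cannot be computed in worst-case time
$O(n^{(1/2-\epsilon)d^2})$. This remains true for data in general position with
polynomially bounded integer coordinates, and with an error of one unit
allowed. Under the same hypothesis, the optimal exponent for the exact
simplicial depth and the exact Oja depth of a point is shown to be $(1+o(1))d$
as $d\to\infty$.
\end{abstract}

\section{Introduction}

The depth introduced by \citet{Tukey75} ranks the points of $\R^d$ by their
centrality in a data cloud, and thereby leads to a multivariate median. Other
notions followed, among them the simplicial depth \citep{Liu90} and a depth
based on volumes of simplices \citep{Oja83}.

Let $X=(x_1,\dots,x_n)$ be a cloud of points in $\R^d$, ties being allowed. The
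integer \emph{halfspace depth} of $z\in\R^d$ and the \emph{depth regions} are
\[
\nHD(z\,|\,X)=\min_{p\ne0}\#\{i: p'x_i\le p'z\},\qquad
D_k=\{z:\nHD(z\,|\,X)\ge k\}.
\]
The smallest nonempty region is the \emph{median region}. It is a convex
polytope, and its barycenter is the \emph{Tukey median} \citep{DonohoG92}. Taking
the barycenter makes the estimator unique and affine equivariant.

The known cost of this estimator is far above that of the depth itself. We
review the algorithms in Section~\ref{ssec:alg} and the lower bounds in
Section~\ref{ssec:low}.

\subsection{Previous approaches to calculation of depths and medians}
\label{ssec:alg}

\citet{DyckerhoffM16} compute the halfspace depth of a point in time
$O(n^{d-1}\log n)$, without assuming general position, and suggest that their
framework may carry over to other combinatorial depths. For the simplicial depth
of data in general position, time $O(n^{d-1})$ for $d\ge3$ was reached by
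\citet{PilzWW20}. \citet{Chan04} finds \emph{some} point of maximal halfspace
depth in expected time $O(n^{d-1})$ for $d\ge3$.

The barycenter is obtained by constructing the median region. In the plane all
regions can be found in time $O(n^2)$ \citep{Miller03}, and in $\R^3$ one region
can be found in nearly quadratic time \citep{AgarwalSW08}. For general $d$,
\citet{LiuMM19} and \citet{Fojtik22} collect the halfspaces that define a region
and then intersect them. \citet{KaplanSS20} bound the cost of constructing all
full-dimensional regions and their volumes by
$O(n^{1+(d-1)\lfloor d/2\rfloor})$, and turn to random sampling in order to
avoid it. Since a cloud consists of only $nd$ numbers, one may hope for an exact
method whose exponent is linear in $d$.

\subsection{Lower bounds}\label{ssec:low}

When $d$ is part of the input, the halfspace depth is NP-hard to compute
\citep{JohnsonP78}. The simplicial depth is \#P-complete, and W[1]-hard with
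respect to $d$ \citep{AfshaniSS15}. For linear classification, a close relative
of the halfspace depth, \citet{MunteanuOP26} obtain the exponents $d$ and $d/2$
from conjectures on affine degeneracy and on $k$-SUM, respectively. The
conjecture for $k=3$ has since been refuted \citep{AlmanVW26}. None of these
bounds has an exponent that is superlinear in $d$.

We start from the \emph{strong exponential time hypothesis} (SETH) of
\citet{ImpagliazzoP01}. Call a formula in conjunctive normal form
\emph{$q$-bounded} if each clause has at most $q$ variables and each variable
occurs in at most $q$ clauses. By the sparsification lemma
\citep{ImpagliazzoPZ01}, SETH is equivalent to the following statement.
\begin{quote}
For every $\epsilon>0$ there is a $q$ such that satisfiability of $q$-bounded
formulas with $N$ variables cannot be decided in time $O(2^{(1-\epsilon)N})$.
\end{quote}
\citet{Williams18} and \citet{Chen20} derived geometric lower bounds from SETH
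in very slowly growing dimension, by packing many bits into one integer with the
Chinese remainder theorem. \citet{SahaXY26} lowered the dimension further by
means of number fields. Lemma~\ref{lem:pack} below is a version of this idea for
products of several factors.

\subsection{Proposal}

We determine the leading term of the exponent of the Tukey median. The dimension
is fixed, and algorithms run deterministically on a word RAM. The
\emph{exponent} of a problem in dimension $d$ is the infimum of all $\alpha$ with
the following property: for every $C$, some algorithm solves the problem in time
$O(n^\alpha)$ on clouds of $n$ points with integer coordinates of absolute value
at most $n^C$. For the median we ask only for a point within distance one of it.
Under SETH we prove that, as $d\to\infty$, the exponent is
\begin{itemize}
\item $(1/2+o(1))d^2$ for the Tukey median, and for the volume of the median
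region up to an error of one (Theorem~\ref{thm:median});
\item $(1+o(1))d$ for the exact simplicial depth and the exact Oja depth of a
point (Theorems~\ref{thm:sd} and~\ref{thm:oja}).
\end{itemize}
The lower bounds are the new part. They concern the worst case and all
sufficiently large $d$. The threshold for $d$ is not explicit, because SETH does
not specify how $q$ depends on $\epsilon$.

The construction makes deliberate use of degenerate data.
\citet[Proposition~1]{DyckerhoffM16} observe that an optimal \emph{closed}
halfspace through the origin has no nonzero data point on its boundary. The
optimal \emph{open} halfspaces, in contrast, can be pinned down by points on
their boundaries. We use this to make $O(n)$ points prescribe about $d/2$
polygons with about $n^d$ edges each. The median region becomes essentially a
deformed product of these polygons, and the vertices of this product run through
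all truth assignments of a formula.

Section~\ref{sec:theory} develops the reduction, which is unconditional and is
stated in Theorem~\ref{thm:red}. Section~\ref{sec:bounds} derives the lower
bounds, and Section~\ref{sec:concl} lists open questions.

We write $\#I$ for the cardinality of $I$, $a_+$ for $\max(a,0)$, and $\|\cdot\|$
for the Euclidean norm. For a cloud $Y$, $n_p^-(Y)$ is the number of its points
$x$ with $p'x<0$, counted with multiplicity. A cloud in $\R^d$ is in general
position if no $d+1$ of its points lie on a hyperplane.

\section{Theory}\label{sec:theory}

In this section $q\ge2$, $d$, $r$ and $J$ are constants, and $n$ is large. The
constant in $O_q(\cdot)$ depends on $q$ alone. All other implied constants may
depend on all four parameters.

A rational number is \emph{short} if its numerator and denominator are bounded
by $n^{O(1)}$. A bounded number of arithmetic operations on short numbers yields
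a short number, and a nonzero short number has absolute value at least
$n^{-O(1)}$. When a parameter is chosen \emph{small} or \emph{large}, it is set
to $n^{-C}$ or $n^{C}$, with an integer constant $C$ that is sufficiently large
in terms of all earlier choices. Thus, such parameters are short as well.

We first translate a formula into arithmetic. Consider a formal sum of at most
$M$ products, each of at most $\kappa$ vectors from $\{0,1\}^L$. We call such a
sum \emph{admissible}. Evaluating it componentwise gives its \emph{vector} in
$\Z^L$. If $E$ maps $\{0,1\}^L$ to the positive integers, then replacing each
factor $u$ by $E(u)$ gives the \emph{value} of the sum. The map $E$ is a
\emph{$(\kappa,M)$-packing} if admissible sums with equal values have equal
vectors. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:pack}
There is an absolute constant $c$ such that for all $\kappa,M,L\ge2$ there is a
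$(\kappa,M)$-packing of $\{0,1\}^L$ with $\max E\le M^{c\kappa^2L}$. For fixed
$\kappa$ and $M$ it can be computed in time $2^{L+o(L)}$.
\end{lemma}

A \emph{program} of type $(r,J)$ and size $n$ consists of the following data,
all of which are short integers.
\begin{itemize}
\item Distinct primes $n_1,\dots,n_J\in[n,2n]$. Their product is denoted by $T$.
\item For $i=1,\dots,r$, an increasing sequence of positive integers
\[
\mu_i(t)=\Lambda(t+1)+\sum_{j=1}^J\tau_{ij}(t),\qquad 0\le t<T,
\]
where $\tau_{ij}$ has period $n_j$ and is given by a table.
\item Forms $\ell_i(y)=a_{i0}+\sum_{1\le h<i}a_{ih}y_h$ and
$\omega(y)=\sum_i a_iy_i$ on $\R^r$, with $a_{ih}\ge0$ and $a_{i0},a_i\ge1$.
\end{itemize}
For $\bt=(t_1,\dots,t_r)\in\{0,\dots,T-1\}^r$ put
$u_i=y_i-\mu_i(t_i)\ell_i(y)$. The affine map $y\mapsto u$ is triangular with
unit diagonal, and its inverse has nonnegative integer coefficients. Therefore,
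\begin{equation}\label{eq:id}
\omega(y)=v(\bt)+\sum_{i=1}^r\alpha_i(\bt)\,u_i
\end{equation}
with short integers $\alpha_i(\bt)\ge1$ and $v(\bt)\ge r$. We call $v(\bt)$ an
\emph{output} of the program. It is obtained by computing
$y_i=\mu_i(t_i)\ell_i(y)$ for $i=1,\dots,r$ in turn and evaluating $\omega$.

\begin{proposition}\label{prop:sat}
Let $r>q^2$ and $J\ge1$. From a $q$-bounded formula with $N$ variables one can
compute a program of type $(r,J)$ and size
\[
n=2^{\lceil N/((r-q^2)J)\rceil}
\]
and a set $V$ of integers not less than $r$, such that the formula is
satisfiable if and only if some output lies in $V$. The running time and the
elements of $V$ are at most $n^{O_q(J\log(rJ))}$.
\end{proposition}
\textbf{Proof:} We may assume that no clause is empty or contains a variable
twice. Put $g=q^2$ and $\nu=\log_2n$. Color the variables greedily with $g$
colors such that the variables of each clause have distinct colors. Cut each
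color class into as few \emph{groups} of at most $J\nu$ variables as possible.
This gives at most $N/(J\nu)+g\le r$ groups. Add empty groups of the first color
to get exactly $r$, and number the groups in order of color.

Split each group into $J$ \emph{blocks} of at most $\nu$ variables, and choose
the primes $n_j$. An integer $t$ encodes an assignment to a group, in which block
$j$ reads the last $\nu$ binary digits of $t\bmod n_j$. By the Chinese remainder
theorem, every assignment to the formula is encoded by some $\bt$.

Each clause \emph{visits} the groups of its variables in increasing order, and
has one literal in each of them. A group is visited by at most $qJ\nu$ clauses.
Hence, with $L=gJ\nu$, we can greedily give each clause a \emph{slot} in
$\{1,\dots,L\}$ such that clauses visiting a common group have distinct slots.

Take $E$ from Lemma~\ref{lem:pack} with $\kappa=2g+1$ and $M=(rJ+1)^g$. The
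number $Q=M(\max E)^\kappa+1$ exceeds the value of every admissible sum. For a
set $\mathcal C$ of clauses, let $E[\mathcal C]$ be the image under $E$ of the
indicator vector of their slots. Put $\Lambda=JQ$ and
\begin{align*}
a_{i0}&=E[\text{clauses whose first group is $i$}],\\
a_{i}&=E[\text{clauses whose last group is $i$}],\\
a_{ih}&=E[\text{clauses that pass directly from group $h$ to group $i$}],\\
\tau_{ij}(t)&=E[\text{clauses with a literal in block $j$ of group $i$ that is
false under $t$}],
\end{align*}
except that $a_{ih}=0$ if the groups $h$ and $i$ have the same color. Since
$0<\sum_j\tau_{ij}<\Lambda$, the sequences $\mu_i$ are increasing.

Solving the recursion gives
\begin{equation}\label{eq:paths}
v(\bt)=\sum a_{i_10}\,\mu_{i_1}(t_{i_1})\,a_{i_2i_1}\,\mu_{i_2}(t_{i_2})\cdots
\mu_{i_s}(t_{i_s})\,a_{i_s},
\end{equation}
where the sum is over all nonempty sequences of groups with strictly increasing
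colors. In particular, $s\le g$. Modulo $Q$ we may replace $\mu_i$ by
$\sum_j\tau_{ij}$. After expanding, we see that $v(\bt)\bmod Q$ is the value of
an admissible sum.

Suppose that one of its products has entry one in slot $l$. Then each factor
contains a clause with slot $l$. Consecutive factors refer to a common group, so
this is the same clause throughout. The clause visits exactly $i_1,\dots,i_s$,
and all its literals are false. Conversely, each violated clause yields such a
product. So the vector of the sum is zero if and only if $\bt$ encodes a
satisfying assignment.

Let $Z$ be the set of values of admissible sums with vector zero. By the packing
property, $\bt$ is satisfying if and only if $v(\bt)\bmod Q\in Z$. To compute
$Z$, list the values of the at most $\kappa2^{\kappa L}$ single products with
vector zero, and form sums of up to $M$ of them, one summand at a time, discarding
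duplicates. This takes time polynomial in $Q$ and $2^{\kappa L}$. By
\eqref{eq:paths}, all outputs are at most
\[
v_{\max}=(r+1)^gQ^{g+1}\bigl(JQ(T+1)\bigr)^g.
\]
Take $V=\{v: r\le v\le v_{\max},\ v\bmod Q\in Z\}$. The stated bounds follow from
$\log Q=O_q(J\nu\log(rJ))$ and $T\le(2n)^J$.\qed\\

Next, we express the outputs of a program with $r\ge3$ by volumes. Put
$\sigma_i(t)=\sum_{0\le s<t}\mu_i(s)$ and, for $y\ge0$,
\begin{equation}\label{eq:phi}
\varphi_i(y)=\max_{0\le t\le T}\bigl(ty_i-\sigma_i(t)\ell_i(y)\bigr)
=\sum_{t=0}^{T-1}\bigl(y_i-\mu_i(t)\ell_i(y)\bigr)_+ .
\end{equation}
The two expressions agree because $\ell_i(y)>0$ and $\mu_i$ is increasing. For a
short $\theta\ge2$ and $H=(H_1,\dots,H_r)\in\{2T\theta,4T\theta\}^r$ define the
polytope
\[
K(\theta,H)=\{(y,w)\in\R^{2r}: y\ge0,\ \omega(y)\le\theta,\
\varphi_i(y)\le w_i\le H_i\text{ for all }i\}.
\]
It is a truncated deformed product of polygons in the spirit of
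\citet{AmentaZ99}. Counting by differences of truncated volumes goes back to
\citet{DyerF88}.

\begin{proposition}\label{prop:vol}
Whether a given short integer $v\ge3$ is an output can be decided from the
volumes of $O(1)$ polytopes $K(\theta,H)$, each known up to a small error.
\end{proposition}
\textbf{Proof:} Let $S_\theta=\{y\ge0:\omega(y)\le\theta\}$. On this simplex
$0\le\varphi_i\le T\theta$, so
$\vol K(\theta,H)=\int_{S_\theta}\prod_i(H_i-\varphi_i)\,dy$. Since
$\varphi_i=(4T\theta-\varphi_i)-2(2T\theta-\varphi_i)$, the integral
\[
W(\theta)=\int_{S_\theta}\prod_{i=1}^r\varphi_i(y)\,dy
\]
is a fixed linear combination of the $2^r$ volumes. Expand the product by
\eqref{eq:phi}, and substitute $u$ for $y$ in the term belonging to $\bt$. The
Jacobian is one, and $u\ge0$ implies $y\ge0$. By \eqref{eq:id}, the term is the
integral of $u_1\cdots u_r$ over
$\{u\ge0:\sum_i\alpha_i(\bt)u_i\le\theta-v(\bt)\}$. Thus,
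\[
W(\theta)=\sum_{\bt}\gamma(\bt)\,\bigl(\theta-v(\bt)\bigr)_+^{2r},\qquad
\gamma(\bt)=\frac1{(2r)!\,\prod_i\alpha_i(\bt)^2}\ge n^{-O(1)}.
\]
We claim that
\begin{equation}\label{eq:diff}
\sum_{j=0}^{2r+1}(-1)^j\binom{2r+1}{j}W\Bigl(v+\frac{1-j}{2r}\Bigr)
=(2r)^{-2r}\sum_{\bt:\,v(\bt)=v}\gamma(\bt).
\end{equation}
All arguments of $W$ lie in $[v-1,v+1]$. On this interval a term with
$v(\bt)\ne v$ is a polynomial of degree at most $2r$, so its difference of order
$2r+1$ vanishes. A term with $v(\bt)=v$ contributes only for $j=0$. This proves
\eqref{eq:diff}. The right hand side is zero if $v$ is not an output, and at
least $n^{-O(1)}$ otherwise.\qed\\

Volumes can be recovered from barycenters by cutting off a known piece, an idea
used by \citet{Rademacher07}. Let $K^*(\theta,H)=K(\theta,H)\cap\{\omega\ge1\}$.

\begin{proposition}\label{prop:bary}
For every constant $C$, the volume of $K(\theta,H)$ can be found up to $n^{-C}$
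from the barycenters of $K(\theta,H)$ and $K^*(\theta,H)$, each known up to a
small error.
\end{proposition}
\textbf{Proof:} On $S_1$ we have $y_i\le1$ and hence $\varphi_i=0$. So the piece
that is cut off is the product of $S_1$ and a box. Its volume is
$V_0=\prod_i(H_i/a_i)/r!$, and $\omega$ has the value $m_0=r/(r+1)$ at its
barycenter. Let $m$ and $m^*$ be the values of $\omega$ at the two given
barycenters. Additivity of the integral of $\omega$ yields
\[
(m^*-m)\vol K(\theta,H)=(m^*-m_0)V_0 .
\]
Since $m^*\ge1$, we get $m^*-m\ge n^{-O(1)}$. Solving for the volume therefore
magnifies errors by a factor of at most $n^{O(1)}$.\qed\\

It remains to obtain these polytopes, which are given by about $rn^J$
inequalities, from $O(n)$ data points. Let $\cP\subset\R^m\setminus\{0\}$ be
finite and nonempty. A cloud $Y$ in $\R^m$ \emph{selects} $\cP$ at \emph{level}
$k$ if $n_p^-(Y)\ge k$ for all $p\ne0$, with equality exactly for the positive
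multiples of the elements of $\cP$.

We identify a point $x$ with the inequality $x'p\ge0$ in the unknown $p$. A cloud
is then a list of homogeneous inequalities, and $n_p^-(Y)$ counts those that $p$
violates. All clouds below consist of $O(n)$ short vectors and are computed,
together with their levels, in time $n^{1+o(1)}$. The selected sets consist of
short vectors, but are never listed.

\begin{lemma}\label{lem:polygon}
For each $i$ and every constant $C$, one can construct a cloud in $\R^{J+3}$
selecting a set $\cP$, and a short matrix $A$ with three rows, such that $A\cP$
is within Hausdorff distance $n^{-C}$ of $\{(1,t,\sigma_i(t))':t=0,\dots,T\}$.
\end{lemma}
\textbf{Proof:} The partial sums of a periodic sequence are the sum of a linear
and a periodic sequence. Hence
\[
\sigma_i(t)=\beta_2t^2+\beta_1t+\sum_{j=1}^Jf_j(t)
\]
with short $\beta_1,\beta_2$ and short $n_j$-periodic sequences $f_j$. Put
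$f_0=0$, $c_0=T$ and $c_j=T/n_j$ for $j\ge1$. By the Chinese remainder theorem,
every integer $t\in[0,T]$ can be written as $t=\sum_{j=0}^Jc_jb_j$ with integers
$|b_j|\le2n$. For any such representation, $f_j(t)=f_j(c_jb_j)$.

We use coordinates $s=(s_0,\dots,s_J,s_*)\in\R^{J+2}$ and put
$\tilde t(s)=\sum_{j=0}^Jc_js_j$. Let $\Pi$ be the polytope given by
\[
|s_j|\le2n+1\quad(0\le j\le J),\qquad
\Bigl|s_*-\sum_{j=0}^Js_j\Bigr|\le\tfrac12,\qquad
-\tfrac12\le\tilde t(s)\le T+\tfrac12 .
\]
Choose $\eta$ small. For $j=0,\dots,J$ consider the family of hyperplanes
\begin{equation}\label{eq:fam}
s_j=b+\eta\bigl(\beta_2c_jb\,\tilde t(s)+f_j(c_jb)\bigr),\qquad
b\in\Z,\ |b|\le2n .
\end{equation}
One more family consists of the hyperplanes $s_*=b$ with $b\in\Z$,
$|b|\le2n(J+1)$. In $\Pi$, equation \eqref{eq:fam} implies $|s_j-b|<1/2$. So a
point of $\Pi$ lies on at most one hyperplane of each family. Let $S$ be the set
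of points of $\Pi$ that lie on one from each family.

Each choice $(b_0,\dots,b_J,b_*)$ of hyperplanes has a unique common point $s$,
and it is within $\eta n^{O(1)}$ of this integer vector. Put $t=\sum_jc_jb_j$.
The point lies in $\Pi$ if and only if $b_*=\sum_jb_j$ and $0\le t\le T$. In that
case, summing \eqref{eq:fam} over $j$ gives
\[
\tilde\sigma(s):=\frac1\eta\Bigl(\sum_{j=0}^Js_j-s_*\Bigr)+\beta_1\tilde t(s)
=\beta_2\,t\,\tilde t(s)+\beta_1\tilde t(s)+\sum_jf_j(t).
\]
Thus $(\tilde t(s),\tilde\sigma(s))$ is within $\eta n^{O(1)}$ of
$(t,\sigma_i(t))$, where the implied constant does not depend on $\eta$. Put
$\cP=\{1\}\times S$ and $A(\lambda,s)=(\lambda,\tilde t(s),\tilde\sigma(s))'$.

To select $\cP$, homogenize all conditions with the coordinate $\lambda$. Let
$m_1=O(n)$ be the number of hyperplanes. For each hyperplane take the two opposite
weak inequalities, and take each inequality of $\Pi$ with multiplicity $m_1$. A
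nonzero vector that satisfies the latter is a positive multiple of $(1,s)$ with
$s\in\Pi$. It violates one inequality for each hyperplane that misses $s$. These
are at least $m_1-J-2$, with equality exactly for $s\in S$. All other nonzero
vectors violate at least $m_1$ inequalities.\qed\\

From now on coordinates are numbered from zero. We write $p=(p_0,\bar p)$ and
$e_0=(1,0,\dots,0)'$. Selected sets can be united at the price of one dimension.

\begin{lemma}\label{lem:union}
Let $Y_1,\dots,Y_R$, with $R=O(1)$, select sets $\cP_1,\dots,\cP_R\subset\R^m$
whose elements satisfy $p_0>0$. Let $\xi_1,\dots,\xi_R\in[-1,1]$ be short,
distinct and nonzero. Then one can construct a cloud in $\R^{m+1}$ that selects
\[
\bigcup_{i=1}^R\{(p,\xi_ip_0):p\in\cP_i\}
\]
and has no point with vanishing zeroth coordinate.
\end{lemma}
\textbf{Proof:} Let $k_i$ be the level of $Y_i$, and put
$w_i=1+2k_i+\sum_{h\ne i}\#Y_h$ and $w=\sum_iw_i$. Choose $B$ so large that
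$|p_j|\le Bp_0$ for all selected vectors, and then choose $\Gamma$ large. In the
unknowns $(p,\xi)$ take
\begin{enumerate}
\item $x'p\pm\Gamma(\xi-\xi_ip_0)\ge0$ for all $i$ and all $x\in Y_i$;
\item $\pm(\xi-\xi_ip_0)\ge0$ for all $i$, each with multiplicity $w_i$;
\item $Bp_0\pm p_j\ge0$ for all $j\ge1$ and $p_0\pm\xi\ge0$, each with
multiplicity $w$.
\end{enumerate}
The coefficient of $p_0$ is nonzero in each of them.

Consider a nonzero vector with fewer than $w$ violations. It satisfies the third
group, so $p_0>0$. By the second group, $\xi=\xi_ip_0$ for exactly one $i$. For
each $x\in Y_h$ with $h\ne i$, exactly one of the two inequalities in the first
group fails, because the term with $\Gamma$ dominates. So the number of
violations is
\[
2n_p^-(Y_i)+\sum_{h\ne i}\#Y_h+(w-w_i)=w-1+2\bigl(n_p^-(Y_i)-k_i\bigr).
\]
The same count applies to every vector of the stated set. Hence this set is
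selected at level $w-1$.\qed\\

The next proposition turns a selected set into the facets of a median region.

\begin{proposition}\label{prop:median}
Let $d\ge3$, and let $Y$ select $\cP\subset\R^d$. Assume that $x_0\ne0$ for all
$x\in Y$, that $p_0>0$ and $p_{d-1}\ne0$ for all $p\in\cP$, and that
\[
G=\{\bar z\in\R^{d-1}:p_0+\bar p'\bar z\ge0\text{ for all }p\in\cP\}
\]
is bounded. Then one can construct an integer cloud $X$ whose median region is
the pyramid $\Delta=\conv(\{0\}\cup(\{1\}\times G))$. Moreover, if $k^*$ is the
maximal depth, then some closed halfspace contains $\Delta$ and exactly $k^*$
data points, and its boundary has distance at least $1/4$ from $\Delta$ and from
$X$.
\end{proposition}
\textbf{Proof:} Since $G$ is bounded,
$\Delta=\{z:z_0\le1,\ p'z\ge0\text{ for all }p\in\cP\}$. Its vertices are short.
Multiplying the points of $Y$ by positive integers, we may assume that they are
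integral. Let $k$ be the level and $h=\#\{x\in Y:x_0>0\}$. As $-e_0$ is not
selected, $h>k$. Put $a=2d(h-k)-d+1$ and
\[
v_l=(0,l,l^2,\dots,l^{d-2},\Gamma)',\qquad l=1,\dots,a .
\]
Any $d-1$ of these vectors are linearly independent. Choose $\Gamma$ so large
that $p'v_l$ has the sign of $p_{d-1}$ for all $l$ and all $p\in\cP$. Then choose
$\delta$ small, and finally $\rho$ large. The cloud $X$ consists of
\begin{enumerate}
\item $2d$ copies of $\rho Y$;
\item the \emph{pairs} $-e_0\pm\rho v_l$ for $l=1,\dots,a$;
\item the \emph{top points} $e_0+\rho^2v_l$ for $l=1,\dots,d-1$, and $d-1$ copies
of the top point $e_0-\rho^2(v_1+\dots+v_{d-1})$.
\end{enumerate}
The top points are the vertices of a simplex that contains $\{1\}\times G$. We
show that $k^*=2dh+1$.

\emph{Points outside $\Delta$.} For $p\in\cP$, the open halfspace $\{p'x<0\}$
contains $2dk+a+(d-1)=2dh$ data points. The same holds for $\{x_0>1\}$. These
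halfspaces cover the complement of $\Delta$, so the depth there is at most $2dh$.

\emph{Upper bound on $\Delta$.} Take $u$ with $u_0=0$, $u'v_1=d$ and $u'v_l=-1$
for $2\le l\le d-1$, and put $f(x)=x_0+\frac12+\rho^{-3/2}u'x$. Then $f>1/3$ on
$\Delta$, on the points $\rho x$ with $x\in Y$, $x_0>0$, and at $e_0+\rho^2v_1$. At
all other data points $f<-1/3$. So $\{f\ge0\}$ contains $2dh+1$ data points and
has the required distances.

\emph{Lower bound on $\Delta$.} Let $z\in\Delta$. We first show that
$\nHD(z\,|\,\rho Y)\ge k+1$. Let $Y'$ arise from $Y$ by deleting any $k$ points.
Every $p\ne0$ with $p'x\ge0$ on $Y'$ is a positive multiple of an element of
$\cP$, and so $p'z\ge0$. By Farkas' lemma, $z$ is a nonnegative combination of
points of $Y'$. By Carath\'eodory's theorem and Cramer's rule, the coefficients
can be chosen with sum at most $n^{O(1)}\le\rho$. Further, $0\in\conv Y'$, since
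otherwise an open set of directions would be selected. Hence
$z\in\conv(\rho Y')$ for every $Y'$, which proves the claim.

Now consider $\mathsf H=\{x:p'x\le p'z\}$ for an arbitrary unit vector $p$.

If $\|\bar p\|\ge\delta$, then $|p'v_l|\ge\delta n^{-O(1)}$ for all but at most
$d-2$ indices $l$. Each of the corresponding pairs has a point in $\mathsf H$.
So $\mathsf H$ contains at least $2d(k+1)+a-(d-2)=2dh+3$ data points.

If $\|\bar p\|<\delta$ and $p_0>0$, then $-e_0\in\mathsf H$, because $z_0\ge0$.
Every pair has a point in $\mathsf H$, and the same bound holds.

If $\|\bar p\|<\delta$ and $p_0<0$, then $p'x\le-1/2$ for all $x\in Y$ with
$x_0>0$. So $\mathsf H$ contains the $2dh$ corresponding data points. It also
contains $(1,\bar z)\in\{1\}\times G$, and hence a top point.

Thus, the depth equals $2dh+1$ on all of $\Delta$.\qed\\

To combine these steps we need the following stability property. Suppose that
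$K=\{z:s'z\le1\text{ for all }s\in S\}$, with $S$ bounded, lies in the ball of
radius $R$ about the origin. Replace $S$ by a set within Hausdorff distance
$\zeta\le1/(2R)$. The function $\sup_ss'z$ is at least $\|z\|/R$ and changes by at
most $\zeta\|z\|$. So the new body $\tilde K$ satisfies
\begin{equation}\label{eq:stab}
(1+\zeta R)^{-1}K\subset\tilde K\subset(1-\zeta R)^{-1}K .
\end{equation}
In particular, the volume changes by a factor $1+O(\zeta R)$, and the barycenter
moves by $O(\zeta R^2)$.

\begin{theorem}\label{thm:red}
Let $r=\lfloor d/2\rfloor-1>q^2$. Given a $q$-bounded formula with $N$ variables,
put
\[
n=2^{\lceil N/((r-q^2)(d-4))\rceil}.
\]
In time $n^{O_q(d\log d)}$ one can construct a list of clouds in $\R^d$, each
consisting of $\Theta(n)$ short integer points in general position. Within the
same time bound, satisfiability can be decided from their Tukey medians, each
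known up to distance one. It can also be decided from the volumes of their
median regions, each known up to an error of one.
\end{theorem}
\textbf{Proof:} Apply Proposition~\ref{prop:sat} with $J=d-4$, and test each
$v\in V$ by Propositions~\ref{prop:vol} and~\ref{prop:bary}. It remains to obtain
the barycenter and the volume of $K=K(\theta,H)$ or $K=K^*(\theta,H)$, up to a
prescribed error $n^{-C}$, from one cloud.

The point with $y_i=3/(2ra_i)$ and $w_i=1$ satisfies all inequalities of $K$
strictly. Translate it to the origin. If $d$ is odd, replace $K$ by
$K\times[-1,1]$. Now $K\subset\R^{d-2}$ is given by inequalities
$p_0+\bar p'z\ge0$ with short $p\in\R^{d-1}=\R^{J+3}$ and $p_0>0$. They form the
$r$ families
\[
w_i-ty_i+\sigma_i(t)\ell_i(y)\ge0,\qquad t=0,\dots,T,
\]
written here in the original coordinates, and $O(1)$ single inequalities.

A single vector $p$ is selected at level zero by the cloud consisting of $p$, a
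basis of $p^\perp$ and the negatives of this basis. In family $i$, the
coefficient vectors are $B(1,t,\sigma_i(t))'$ for a short matrix $B$. Take a cloud
$Y$, the set $\cP$ and the matrix $A$ from Lemma~\ref{lem:polygon}. For small
$\zeta>0$ the square matrix $\hat A=BA+\zeta I$ is invertible, and
$(\hat A')^{-1}Y$ selects $\hat A\cP$. This set approximates the family up to any
prescribed power of $1/n$. In particular, its elements satisfy $p_0>0$.

Apply Lemma~\ref{lem:union} to all these clouds, with $\xi_i=i\eta$ for a small
$\eta$, and to two more clouds that select $\{e_0\}$, with $\xi=1$ and $\xi=-1$.
By \eqref{eq:stab}, the resulting set $G$ is bounded and approximates
$K\times[-1,1]$ up to any prescribed power of $1/n$.
Proposition~\ref{prop:median} gives a cloud $X$ whose median region $\Delta$ is
the pyramid over $G$. The volume of $\Delta$ is $\vol(G)/d$, and its barycenter
is $d/(d+1)$ times that of $\{1\}\times G$.

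Finally, choose $\Gamma$ large and add $\Gamma^{-1}(i,i^2,\dots,i^d)'$ to the
$i$-th data point, as in \citet{EmirisC95}. The orientation determinant of any
$d+1$ points is a polynomial in $\Gamma^{-1}$ with short coefficients, whose
leading coefficient is a Vandermonde determinant. So it is nonzero, and the new
cloud is in general position.

For a unit vector $p$, let $\chi(p)$ be the $k^*$-th largest of the numbers
$p'x$, $x\in X$. Then $D_{k^*}=\{z:p'z\le\chi(p)\text{ for all }p\}$, and $\chi$
changes by at most $\Gamma^{-1}n^{O(1)}$. As $\Delta$ contains a ball of radius
$n^{-O(1)}$, we can apply \eqref{eq:stab} with the origin at its center. So the new
$D_{k^*}$ is as close to $\Delta$ as required. The halfspace from
Proposition~\ref{prop:median} still contains this region and exactly $k^*$ data
points. Hence $D_{k^*+1}$ remains empty. Multiplying the cloud by $\Gamma$ makes
it integral and makes an error of one negligible.\qed

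\section{Complexity bounds}\label{sec:bounds}

\subsection{Tukey median, $J=d-4$}

\begin{theorem}\label{thm:median}
Assume SETH. For every $\epsilon>0$ there is a $d_0$ such that the following
holds for every $d\ge d_0$, with a suitable constant $C$. No algorithm with running
time $O(n^{(1/2-\epsilon)d^2})$ finds a point within distance one of the Tukey
median of $n$ points in general position in $\{-n^C,\dots,n^C\}^d$. The same holds
for finding the volume of the median region up to an error of one. Both problems
have exponent $(1/2+o(1))d^2$.
\end{theorem}
\textbf{Proof:} Let $\epsilon<1/2$, and take the $q\ge2$ that SETH provides for
$\epsilon$. Let $C$ be large enough for the clouds of Theorem~\ref{thm:red}. An
algorithm as in the statement would decide $q$-bounded formulas in time
\[
n^{(1/2-\epsilon)d^2+O_q(d\log d)},\qquad\text{where}\quad
\log_2n\le\frac{N}{d^2/2-O_q(d)}+1 .
\]
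This is $O\bigl(2^{(1-2\epsilon+O_q(\log d/d))N}\bigr)$, which contradicts the
choice of $q$ for all large $d$.

For the upper bound, pass to the affine hull of the data. The region $D_k$ is
the intersection of the convex hulls of all subclouds of size $n-k+1$. It is
therefore cut out by $O(n^d)$ halfspaces whose boundaries are spanned by data
points. Linear programming finds the largest $k$ with $D_k\ne\emptyset$ and the
affine hull of this region. The algorithm of \citet{Chazelle93} then yields a
triangulation into $O(n^{d\lfloor d/2\rfloor})$ simplices with short vertices.
Adding their volumes and moments with $O(\log n)$ bits of precision takes time
$n^{d^2/2+O(d)}$.\qed\\

For $J=1$ the polytopes $K(\theta,H)$ have only $O(n)$ inequalities and can be
written down. Exponents for polytopes are defined as for clouds, with the
coefficients in the role of the coordinates.

\begin{corollary}
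Assume SETH. Computing the volume of a polytope given by $n$ inequalities in
$\R^d$, up to an error of one, has exponent $(1/2+o(1))d$.
\end{corollary}
\textbf{Proof:} Use Propositions~\ref{prop:sat} and~\ref{prop:vol} with $J=1$ and
$r=\lfloor d/2\rfloor$. Multiply the polytopes by an interval if $d$ is odd, and
dilate them by a large factor. Time $O(n^{(1/2-\epsilon)d})$ would again give time
$O(2^{(1-2\epsilon+O_q(\log d/d))N})$ for $q$-bounded formulas. Triangulation
gives the upper bound.\qed

\subsection{Simplicial depth, $J=1$}

Let $\nSD(z\,|\,X)$ be the number of subsets of $d+1$ data points whose convex
hull contains $z$. Here one dimension for each $t_i$ suffices. The construction
is related to the expression of sums over paths as determinants
\citep{Valiant79}.

\begin{theorem}\label{thm:sd}
Assume SETH. Computing $\nSD(0\,|\,X)$ exactly has exponent $(1+o(1))d$, also for
data in general position.
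\end{theorem}
\textbf{Proof:} Enumeration takes time $O(n^{d+1})$. For the lower bound, apply
Proposition~\ref{prop:sat} with $J=1$ and $r=d-1$. Identify $\R^d$ with the space
of affine functions on $\R^r$. For $\theta\in\frac12+\Z$ consider the $d+1$
classes
\[
X_i=\{y_i-\mu_i(t)\ell_i(y):0\le t<T\}\ \ (i\le r),\qquad
X_{r+1}=\{\theta-\omega(y)\},\qquad X_{r+2}=\{1\}.
\]
A choice of one point from each class corresponds to some $\bt$. The chosen
points span $\R^d$, and by \eqref{eq:id} their linear dependence is
\[
\sum_{i=1}^r\alpha_i(\bt)u_i+(\theta-\omega)+\bigl(v(\bt)-\theta\bigr)\cdot1=0 .
\]
So their convex hull contains the origin if and only if $v(\bt)>\theta$. No
coefficient vanishes. Hence this criterion survives the perturbation and scaling
at the end of the proof of Theorem~\ref{thm:red}, which make the points integral
and put them in general position. By inclusion and exclusion,
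\[
\#\{\bt:v(\bt)>\theta\}=\sum_{I\subset\{1,\dots,d+1\}}(-1)^{d+1-\#I}
\nSD\Bigl(0\Bigm|\bigcup_{i\in I}X_i\Bigr).
\]
Each cloud on the right has $\Theta(n)$ points, or has at most two points and
contributes zero. Comparing $\theta=v-\frac12$ with $\theta=v+\frac12$ shows
whether $v$ is an output.

An algorithm with time $O(n^{(1-2\epsilon)d})$ would thus decide $q$-bounded
formulas in time $n^{(1-2\epsilon)d+O_q(\log d)}$, where
$\log_2n\le N/(d-1-q^2)+1$. With $q$ chosen for $\epsilon$, this contradicts SETH
for all large $d$.\qed

\subsection{Oja depth, $J=1$}

The Oja depth of $z$ is a strictly decreasing function of
\[
\Oja(z\,|\,X)=\sum_{i_1<\dots<i_d}\bigl|\det(x_{i_1}-z,\dots,x_{i_d}-z)\bigr| .
\]

\begin{theorem}\label{thm:oja}
Assume SETH. Computing $\Oja(0\,|\,X)$ exactly has exponent $(1+o(1))d$.
\end{theorem}
\textbf{Proof:} Enumeration takes time $O(n^d)$. For the lower bound, use the $d$
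classes $X_1,\dots,X_{r+1}$ of the preceding proof, unperturbed and with
$\theta\in\Z$. By \eqref{eq:id},
$|\det(u_1,\dots,u_r,\theta-\omega)|=|\theta-v(\bt)|$. Inclusion and exclusion
therefore gives $F(\theta)=\sum_{\bt}|\theta-v(\bt)|$ from $2^d$ values of
$\Oja$. Since
\[
F(v+1)-2F(v)+F(v-1)=2\,\#\{\bt:v(\bt)=v\},
\]
we can test whether $v$ is an output, and conclude as before.\qed

\section{Conclusions}\label{sec:concl}

Under SETH, and up to a factor $1+o(1)$ in the exponent, constructing the median
region is an optimal way to obtain the Tukey median. In the same sense,
enumeration is optimal for the simplicial depth and the Oja depth. Thus, an
extension of the framework of \citet{DyckerhoffM16} to these depths can improve
only lower order terms of the exponent. As some deepest point can be found in
expected time $O(n^{d-1})$, the quadratic exponent is due to the choice of the
barycenter.

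The hard clouds have coordinates of very different magnitudes, and the reduction
needs a relative accuracy of $n^{-C}$ with a constant $C$ that depends on $d$.
The results therefore do not rule out fast algorithms for typical samples, or
for coarse approximations.

Two questions remain open. The first is the exact exponent of the median in a
given small dimension. The second is the cost of testing general position. The
classes in the proof of Theorem~\ref{thm:oja} have a linearly dependent
transversal exactly when $\theta$ is an output, but they also contain dependent
tuples that are not transversals. So the present method gives no bound for that
test.

\appendix

\section{Proof of Lemma~\ref{lem:pack}}

We use two known results.

\emph{Class field towers} \citep[for the version with splitting
see][]{GolodS64,TsfasmanV02}. Let $F$ be a number field and $S$ a finite set of
prime ideals. Let $r_1$ be the $2$-rank of the class group modulo the classes of
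$S$, and let $r_2$ be the $2$-rank of the group of $S$-units. If
$r_1\ge2+2\sqrt{r_2+1}$, then the maximal $2$-extension of $F$ that is unramified
at all places, and in which $S$ splits completely, is infinite.

\emph{Transference} \citep{Banaszczyk93}. The covering radius of a lattice in
$\R^D$, times the length of a shortest nonzero vector of the dual lattice, is at
most $D/2$.

Fix a real quadratic field $F$ whose discriminant $\delta_F^2$ has twelve prime
factors. By the prime number theorem for progressions, there is a prime
$\pi\equiv1\pmod{\delta_F^2}$ with $M<\pi=O(M)$. It splits in $F$. Let $S$ consist
of its two prime divisors. Genus theory gives $r_1\ge12-2-2=8$, and $r_2=4$. So
the tower is infinite. Hence, for every power of two $D\ge2$, there is a totally
real field of degree $D$ and discriminant $\delta_F^D$ in which $\pi$ splits
completely. Such fields were used for codes by \citet{Lenstra86} and
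\citet{Guruswami03}. In the size estimates below, all implied constants are
absolute.

\emph{Existence.} We first construct a packing of $\{0,1\}^\ell$ for any
$\ell\ge1$. Take such a field with $\ell\le D\le2\ell$. Let $\mathcal O$ be its
ring of integers, regarded as a lattice in $\R^D$ through the real embeddings.
Let $\mathfrak p_1,\dots,\mathfrak p_D$ be the primes above $\pi$.

The dual lattice is the inverse different, whose nonzero elements have field norm
at least $\delta_F^{-D}$ in absolute value. By the inequality of arithmetic and
geometric means, their length is at least $\sqrt D/\delta_F$. So $\pi\mathcal O$
has covering radius at most $R\sqrt D$, where $R=\pi\delta_F$. By the Chinese
remainder theorem, for each $u\in\{0,1\}^\ell$ there is $\vartheta(u)\in\mathcal O$
with
\[
\vartheta(u)\equiv u_l\pmod{\mathfrak p_l}\quad(l\le\ell),\qquad
\|\vartheta(u)\|^2\le DR^2 .
\]

Evaluate two admissible sums with $\vartheta$, and let $\beta$ be the difference.
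It is a signed sum of at most $2M$ products $\vartheta_1\cdots\vartheta_\kappa$,
where missing factors are set to one. In each real embedding,
\[
|\beta|^{2/\kappa}\le\sum|\vartheta_1\cdots\vartheta_\kappa|^{2/\kappa}
\le\sum\frac{\vartheta_1^2+\dots+\vartheta_\kappa^2}{\kappa}.
\]
The mean of the right hand side over the embeddings is at most $2MR^2$. Hence the
field norm of $\beta$ has absolute value at most $(2MR^2)^{\kappa D/2}$.

Let $\pi^e$ be the least power of $\pi$ above this bound. Since $\pi$ splits
completely, $\mathcal O/\mathfrak p_1^e\cong\Z/\pi^e\Z$. Let
$E_0(u)\in\{1,\dots,\pi^e\}$ represent the image of $\vartheta(u)$. If two
admissible sums have the same value under $E_0$, then $\beta\in\mathfrak p_1^e$.
Its field norm is divisible by $\pi^e$, so $\beta=0$. Reducing modulo each
$\mathfrak p_l$ shows that the two vectors agree modulo $\pi$. Their entries lie
in $[0,M]$, so they are equal. Thus $E_0$ is a packing with
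$\max E_0\le A:=M^{c_1\kappa\ell}$, for an absolute integer $c_1\ge1$.

\emph{Construction.} Put $\ell=\lceil\frac12\log_2L\rceil$. For fixed $\kappa$ and
$M$ there are $A^{2^\ell}=2^{o(L)}$ maps from $\{0,1\}^\ell$ to $\{1,\dots,A\}$.
Each can be checked in time polynomial in $L$, by listing all admissible sums. So
a packing $E_0$ is found by exhaustive search, without any computation in number
fields.

Cut $u\in\{0,1\}^L$ into $\lceil L/\ell\rceil$ pieces $u^{(j)}$ of length $\ell$,
padding the last one with zeros. Let $\pi_1,\pi_2,\dots$ be the first
$\lceil L/\ell\rceil$ primes above $MA^\kappa$. Since $L\le4^\ell$, each is at most
$M^{O(\kappa^2\ell)}$. Let $E(u)$ be the least positive integer with
$E(u)\equiv E_0(u^{(j)})\pmod{\pi_j}$ for all $j$. Then
$\max E\le M^{O(\kappa^2L)}$.

The value of an admissible sum under $E$, reduced modulo $\pi_j$, is the value
under $E_0$ of the sum formed from the $j$-th pieces, because the latter is less
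than $\pi_j$. It therefore determines the $j$-th piece of the vector. Hence $E$
is a packing, and its table is filled in time $2^{L+o(L)}$.\qed

\end{document}
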